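# Greedy Matching Kernels Are Asymptotically Mercer, Optimal Ones Need Not Be

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching kernels compare two sets of local features through a one-to-one correspondence. To save time, Boughorbel, Tarel and Fleuret replaced the optimal correspondence by a winner-take-all heuristic. We ask what this replacement does to positiveness, and show that it can create it. Consider large random sets of features in $\mathbb R^d$, with arbitrary densities and any decreasing local kernel acting at the scale of nearest neighbours. The normalized winner-take-all kernel then lies asymptotically within $7e^{-d/60}$ of an explicit Mercer kernel. Its Gram matrix is therefore positive definite for a number of images exponential in $d$, at bandwidths where diagonal dominance can fail for three images. The optimal matching has no such property: for an explicit local kernel, a fixed number of images makes its Gram matrix indefinite in every large dimension.

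## 1 Introduction

When images are described by sets of local features, a natural similarity is obtained by matching the two sets and adding the scores of the matched pairs. This similarity is not a Mercer kernel, so an SVM built on it may be non-convex. Boughorbel, Tarel and Fleuret [4] proposed to require only that the Gram matrix of a random sample be positive definite with high probability. They enforce this by shrinking the bandwidth until the matrix is diagonally dominant. At their cross-validated bandwidth, however, the matrix is positive definite although their bound gives no information.

Their experiments do not use the optimal matching. They use the *winner-take-all* rule, which repeatedly matches the closest remaining pair, and which they present as a computational shortcut. We ask whether this rule has a positiveness of its own that the exact optimum lacks.

For large sets of high-dimensional features, it does. The winner-take-all kernel approaches a kernel on densities that is Mercer for *every* decreasing local kernel, even one that is not Mercer itself. The error is exponentially small in the dimension, with constants independent of the densities and of the local kernel (Theorem 1). The corresponding statement for the optimal matching is false (Theorem 2).

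In §2 we describe the model and the two matchings. In §3 we review earlier work and prove both theorems, and in §4 we draw the consequences for the RBF kernel.

## 2 Matching Random Local Features

### 2.1 Local Feature Model

We take $d\ge2$, and call a kernel *Mercer* if all its Gram matrices are positive semidefinite. A *density* is a measurable $p\ge0$ on $\mathbb R^d$ with $0<\int p\le1$. An image with density $p$ is a Poisson process of intensity $Np$, and different images are independent. We let $N\to\infty$ with everything else fixed, and write $o_P(1)$ for terms tending to zero in probability.

Let $\omega_d$ be the volume of the unit ball. The *volume* of a pair of features is
$$v(x,y)=N\omega_d\|x-y\|^d .$$
A *profile* is a nonincreasing right-continuous function $h$ on $[0,\infty)$ with $h(0)=1$ and $h(\infty)=0$. It defines the local kernel $h(v(x,y))$, and a probability measure $\nu_h$ on $(0,\infty)$ by $\nu_h((t,\infty))=h(t)$. For example, the RBF kernel of bandwidth $\sigma=s(N\omega_d)^{-1/d}$ has profile
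$$g_s(v)=\exp\left(-v^{2/d}/2s^2\right).\tag{1}$$

### 2.2 Point Matching Algorithms

The *optimal kernel* $K_O(X,Y)$ is the maximum of $\sum h(v(x,y))$ over matchings between $X$ and $Y$.

The *winner-take-all kernel* $K_W(X,Y)$ is the same sum for the matching that scans the pairs by increasing distance and accepts a pair when both its points are still free. Let $M_t$ be the number of accepted pairs of volume less than $t$. Then
$$K_W(X,Y)=\int M_t\,\nu_h(dt).\tag{2}$$
Both kernels equal $|X|$ when $Y=X$.

We recall two facts about a Poisson process $X$ with finite intensity measure $\lambda$ [13, Theorems 4.1 and 18.7]. The Mecke formula is $E\sum_{x\in X}F(x,X)=\int EF(z,X\cup\{z\})\,\lambda(dz)$ for $F\ge0$. The Poincaré inequality is $\operatorname{Var}F(X)\le\int E[F(X\cup\{z\})-F(X)]^2\lambda(dz)$ for square-integrable $F(X)$.

**Lemma 1.** *For two independent images, $M_t$ and $K_O$ have variance at most $2N$.*

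*Proof.* By the Poincaré inequality, it suffices to show that adding a point changes each quantity by at most 1. This is clear for $K_O$.

For $M_t$, run the scan with and without an extra point of $X$. At any time we are in one of two states:

- the counts are equal, and the augmented run has one additional free $X$-point;
- the augmented count is larger by one, and the original run has one additional free $Y$-point.

Accepting a pair that contains the additional free point switches the state. Every other pair is treated identically by the two runs. □

## 3 Kernels for Large Sets

### 3.1 Known Results

Counter-examples to the Mercer property of optimal matching kernels are reported in [4] and by Vert [15]. The positive results we know of rely on diagonal dominance [4] or on special structure in the local kernel. The main such structure is a hierarchy, as in the pyramid match of Grauman and Darrell [6] and the strong kernels of Kriege, Giscard and Wilson [12]. These do not cover the Euclidean RBF kernel.

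The winner-take-all matching is the two-colour stable matching studied by Holroyd, Pemantle, Peres and Schramm [8]. The closest work to ours is by Holroyd, Martin and Peres [7], who approximate high-dimensional stable matchings by matchings on a random tree. The tree approximation and the differential equation (3) below come from their work. We add the Mercer property of the solution, an exponential error bound that is uniform in the volume and in both intensities, and the separation from the optimal matching.

For the error bound we explore the matching by recursive queries with early stopping, an idea from sublinear algorithms [14, 16]. For the optimal matching we use the tree recursion of [1, 11] and a continuation principle going back to Calabi [5].

### 3.2 Limit Kernel

For $a,b\ge0$, let $\phi_t(a,b)$ solve
$$\partial_t\phi_t=(a-\phi_t)(b-\phi_t),\qquad\phi_0=0.\tag{3}$$
Explicitly,
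$$\phi_t(a,b)=ab\,\frac{e^{ta}-e^{tb}}{ae^{ta}-be^{tb}}\quad(a\ne b),\qquad\phi_t(a,a)=\frac{ta^2}{1+ta}.$$
For two densities we define
$$\kappa_h(p,q)=\iint\phi_t(p(x),q(x))\,\nu_h(dt)\,dx .$$
We have $\phi_t\sim tab$ as $t\to0$ and $\phi_t\uparrow\min(a,b)$ as $t\to\infty$. Up to scale, $\kappa_h$ thus interpolates between two classical Mercer kernels, $\int pq$ and the histogram intersection $\int\min(p,q)$. Positiveness survives all along the interpolation.

**Proposition 1.** *For every $t$, the kernel $\phi_t$ is Mercer on $[0,\infty)$. Hence $\kappa_h$ is Mercer for every profile $h$.*

*Proof.* Put $P_t=\partial_t\phi_t\in[0,ab]$. Differentiating (3) gives $\partial_tP_t=(2\phi_t-a-b)P_t$, so
$$P_t=(ae^{-ta})(be^{-tb})\exp\Big(2\int_0^t(t-\tau)P_\tau\,d\tau\Big).\tag{4}$$
Let $P^0=0$, and define $P^{n+1}$ by inserting $P^n$ in the right side of (4). Mercer kernels are closed under nonnegative combinations, pointwise limits and products, hence under exponentiation. So every $P^n_t$ is Mercer.

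By induction $P^n\le P$. The inequality $e^x-e^y\le e^x(x-y)$ then gives
$$0\le P_t-P_t^{n+1}\le2ab\int_0^t(t-\tau)(P_\tau-P^n_\tau)\,d\tau .$$
Therefore $P_t-P_t^n\le ab\,(2abt^2)^n/(2n)!\to0$. Thus $P_t$ is Mercer, and so is $\phi_t=\int_0^tP_\tau\,d\tau$. □

Alternatively, $\phi_1(a,b)/ab$ is the divided difference of $\xi/W(\xi)$ at $ae^a$ and $be^b$, where $W$ is the Lambert function. The proposition can then be deduced from Loewner's theorem and the Stieltjes property of $W(\xi)/\xi$ [10].

An image matches itself better than it matches an independent image with the same density. In the limit kernel this excess is
$$\Delta_h(p)=\int p-\kappa_h(p,p)=\iint\frac{p(x)}{1+tp(x)}\,\nu_h(dt)\,dx>0.\tag{5}$$
Since $\int\phi_t\,\nu_h(dt)=\int_0^\infty h(t)P_t\,dt$, we have $\Delta_h\ge\Delta_{\bar h}$ whenever $h\le\bar h$.

### 3.3 Statistical Positiveness of Winner-Take-All

We put $\delta=e^{-d/60}$. In local arguments we dilate space by $N^{1/d}$, so that $v(x,y)=\omega_d\|x-y\|^d$.

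A point is *free at $t$* if it belongs to no accepted pair of volume less than $t$. Almost surely, all pairs have distinct volumes. A point $x$ then fails to be free at $t$ exactly when some point $y$ of the other image has $v(x,y)<t$ and is free at $v(x,y)$. Freeness is thus decided by the following recursion.

> **Query$(x,t)$.** Go through the points $y$ of the other image with $v(x,y)<t$, by increasing distance, and call Query$(y,v(x,y))$. As soon as one call answers "free", stop and answer "taken". If none does, answer "free".

In the *ideal* query, each call draws its own independent homogeneous Poisson process to play the other image. Its intensity is $b$ for a call at an $X$-point and $a$ for a call at a $Y$-point.

The calls form a tree. Volumes decrease along its branches, so the mean number of calls at depth $k$ is at most $(t\max(a,b))^k/k!$, and the tree has finite mean size. Given the tree and its edge lengths, the edge directions are independent and uniform.

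Let $u_X(t),u_Y(t)$ be the probabilities that the ideal query answers "free", according to the image of its starting point. Let $Q_X(t),Q_Y(t)$ be the mean numbers of calls.

**Lemma 2.** *Let $0<b\le a$. Then $b(1-u_Y(t))=\phi_t(a,b)$, and*
$$u_Y(t)\le\frac1{1+at},\qquad Q_Y(t)\le1+2at .$$

*Proof.* The volumes of the neighbours of an $X$-point that would answer "free" form a Poisson process of intensity $bu_Y(\tau)\,d\tau$. A neighbour at volume $\tau$ is called exactly when no closer one answers "free". Hence
$$u_X(t)=\exp\Big(-b\int_0^tu_Y\Big),\qquad Q_X(t)=1+b\int_0^tu_XQ_Y ,$$
and symmetrically for $Y$. Differentiating,
$$u_X'=-bu_Xu_Y,\quad u_Y'=-au_Xu_Y,\quad Q_X'=bu_XQ_Y,\quad Q_Y'=au_YQ_X .$$
The first two equations show that $a(1-u_X)=b(1-u_Y)$, and that this function solves (3). In particular $u_Y\le u_X$, so $(1/u_Y)'=au_X/u_Y\ge a$.

The four equations together give the conservation law
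$$Q_Xu_Y+Q_Yu_X\equiv2 .$$
Hence $Q_Y'\le2a$. □

The linear growth of $Q_Y$ is what makes the final error exponentially small.

We now compare the ideal query with the true query in two homogeneous Poisson processes of intensities $a$ and $b$, to which the starting point is added. Suppose all the balls examined have radius at most $r$. A *collision* is a pair of non-adjacent vertices of the ideal tree that belong to different images and are at distance at most $r$.

The two queries can be coupled so that they agree unless there is a collision. Indeed, at each step the current call enlarges its ball until it meets a point or reaches its limit. On the part of this shell not yet revealed for the relevant image, define the true process to be the process of the call. By the strong Markov property of Poisson processes, this gives the correct law. A first disagreement requires that the new point lie in a region revealed by another call, or that the shell contain a previously found non-adjacent point. Each case is a collision.

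Call an edge *short* if its length is less than $e^{-1/20}r$, that is, if its volume is less than $\delta^3\omega_dr^d$.

**Lemma 3.** *Given a tree with $n$ vertices and its edge lengths, none of them short, a collision has probability at most $n^2\delta^4$.*

*Proof.* The difference of two non-adjacent vertices has the form $z_2=z_1+r_2\theta_2$, with $z_1=z_0+r_1\theta_1$. Here $r_1,r_2\ge e^{-1/20}r$, and $\theta_1,\theta_2$ are uniform unit vectors independent of each other and of $z_0$.

Let $\eta=3/8$. By the spherical cap bound [2, Lemma 2.2], each of the two events $\langle\theta_j,z_{j-1}\rangle<-\eta\|z_{j-1}\|$ has probability at most $e^{-d\eta^2/2}\le\delta^4$. If neither occurs, then $\|z_1\|^2\ge(1-\eta^2)r_1^2$, and
$$\|z_2\|^2\ge(1-\eta)(\|z_1\|^2+r_2^2)\ge\tfrac{595}{512}\,e^{-1/10}r^2>r^2 .$$
A union bound over at most $n^2/2$ pairs concludes. □

**Lemma 4.** *Let $X,Y$ have densities $p,q$. Let $z$ be a Lebesgue point of both, with $a=p(z)\ge b=q(z)>0$. Let $f_N(z,t)$ be the probability that $z$, added to $Y$, is free at $t$. Then, for every $t\ge0$,*
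$$\limsup_{N\to\infty}|f_N(z,t)-u_Y(t)|\le7\delta .$$

*Proof.* Define $T$ and $r$ by $1+aT=1/\delta$ and $\omega_dr^d=T$. Suppose first that $t\le T$. By Lemma 2, the number $n$ of ideal calls has mean at most $2/\delta$. We exclude three events.

1. The event $n>\delta^{-2}$ has probability at most $2\delta$, by Markov's inequality.
2. The process of a call offers a short edge with probability at most $a\delta^3T\le\delta^2$, independently of whether the call is made. So a short edge occurs with probability at most $\delta^2En\le2\delta$.
3. By Lemma 3, a collision outside these two events has probability at most $\delta^4E[n^2;\,n\le\delta^{-2}]\le\delta^2En\le2\delta$.

With probability at least $1-6\delta$, the true homogeneous query therefore gives the ideal answer and stays in the ball of radius $\delta^{-2}r$. On this ball, the dilated intensities of $X$ and $Y$ converge in $L^1$ to $a$ and $b$. The images can thus be coupled to agree there with the homogeneous processes, with probability $1-o(1)$. This gives the bound $6\delta$ for $t\le T$.

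For $t>T$, both probabilities are nonincreasing in $t$ and $u_Y(T)\le\delta$. So $0\le u_Y(t)\le\delta$ and $\limsup f_N(z,t)\le7\delta$. □

**Theorem 1.** *Let $\epsilon_d=7e^{-d/60}$, and fix a profile $\bar h$.*

*(i) For independent images $X,Y$ with densities $p,q$,*
$$\sup_{h\le\bar h}\Big|\frac{K_W(X,Y)}N-\kappa_h(p,q)\Big|\le\epsilon_d\int\min(p,q)+o_P(1).$$

*(ii) Let $X_1,\dots,X_\ell$ be independent images whose densities satisfy*
$$(\ell-1)\,\epsilon_d<\min_i\Delta_{\bar h}(p_i).\tag{6}$$
*With probability tending to one, their winner-take-all Gram matrix is positive definite simultaneously for all profiles $h\le\bar h$.*

*Proof.* Put $m_t=\int\phi_t(p,q)$ and $D=\{q\le p\}$. We count each accepted pair at its locally rarer end. Let $M'_t$ be the number of points of $Y\cap D$ and of $X\setminus D$ that are not free at $t$. Apply the Mecke formula, Lemma 4 (with the images exchanged outside $D$) and the reverse Fatou lemma. This gives
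$$\limsup_N|EM'_t/N-m_t|\le\epsilon_d\int\min(p,q).$$

An accepted pair of volume less than $t$ contributes exactly one to $M'_t$, unless just one of its points lies in $D$. The expected number of such exceptional pairs is at most
$$N\int p(x)\min\Big(1,\;N\int_{v(x,y)<t}q(y)\,|1_D(y)-1_D(x)|\,dy\Big)dx .$$
By Lebesgue differentiation of $q1_D$ and $q1_{D^c}$, the minimum tends to zero almost everywhere. Hence $E|M_t-M'_t|=o(N)$. With Lemma 1, we obtain
$$|M_t/N-m_t|\le\epsilon_d\int\min(p,q)+o_P(1).\tag{7}$$

Both $M_t$ and $m_t$ are nondecreasing, and $m_t$ is continuous. So (7) holds uniformly on each interval $[0,T_0]$. By (2), for $h\le\bar h$,
$$|K_W/N-\kappa_h|\le\sup_{t\le T_0}|M_t/N-m_t|+\bar h(T_0)\,(1+|X|/N).$$
Since $T_0$ is arbitrary, (i) follows.

For (ii), write the Gram matrix $G$ as
$$G/N=[\kappa_h(p_i,p_j)]_{i,j}+\operatorname{diag}(\Delta_h(p_i))+R .$$
The first term is positive semidefinite by Proposition 1. The second is at least $\min_i\Delta_{\bar h}(p_i)$ times the identity. The diagonal entries of $R$ are $|X_i|/N-\int p_i=o_P(1)$, and (i) bounds the others. So $\|R\|\le(\ell-1)\epsilon_d+o_P(1)$, uniformly in $h\le\bar h$. □

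### 3.4 Counter-Example for the Optimal Matching

We now consider the two-step profile
$$h_*=\tfrac12\big(1_{[0,1)}+1_{[0,2)}\big)$$
and images $X_a$ with density $a1_{[0,1]^d}$, where $0<a<1/2$. We first identify the limit of $K_O$, and then show that it cannot be positive.

**Lemma 5.** *For $h=h_*$ and independent images $X_a,Y_b$,*
$$\lim_{d\to\infty}\limsup_{N\to\infty}\big|2EK_O(X_a,Y_b)/N-\Psi(a,b)\big|=0 .$$
*The function $\Psi$ is symmetric and real-analytic on $(0,1/2)^2$. The functions $U=2a-a\,\partial_a\Psi$ and $V=2b-b\,\partial_b\Psi$ are the unique nonnegative solution of*
$$U=ae^{-V}+a\exp(-be^{-U}),\qquad V=be^{-U}+b\exp(-ae^{-V}).\tag{8}$$

*Proof.* Double the scores, so that a pair is worth 2, 1 or 0. Differentiating the Poisson weights shows that $\partial_a(2EK_O/N)$ is the mean gain from adding a uniform point of the cube to $X_a$. This gain lies in $\{0,1,2\}$. It depends only on the component of the added point in the graph of pairs with $v<2$.

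Explore this component with the coupling of §3.3, taking $\omega_dr^d=2$ and revealing whole balls, each vertex ignoring its parent. The ideal component is a Galton–Watson tree. An $X$-point has independent Poisson($b$) numbers of children through edges of each score, 1 and 2. The same holds for $Y$-points with $a$ in place of $b$.

As $2a,2b<1$, the tree is almost surely finite, and its law, volumes included, does not depend on $d$. By Lemma 3 and dominated convergence, the collision probability tends to zero as $d\to\infty$. Let $Z_X,Z_Y$ be the gains at a root of each type. The limit in the statement therefore exists, is symmetric, and equals
$$\Psi(a,b)=\int_0^aEZ_X(a',b)\,da'=\int_0^bEZ_Y(a,b')\,db' .$$

On a finite tree, $Z=\max(0,\max_j(w_j-Z_j))$, where $w_j$ is the score of the edge to child $j$ and $Z_j$ is the gain of that child in its own subtree. Put
$$U=a\,[P(Z_X=0)+P(Z_X\le1)]=a(2-EZ_X),$$
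and define $V$ likewise. Poisson thinning gives
$$P(Z_X=0)=e^{-V},\qquad P(Z_X\le1)=\exp(-bP(Z_Y=0)).$$
Together with the symmetric identities, this is (8).

The right side of (8) is a contraction of $[0,\infty)^2$ in the maximum norm, with constant at most $3/4$. Uniqueness follows, and the implicit function theorem gives analyticity. □

A kernel is *conditionally positive* if its Gram matrices are nonnegative on vectors whose entries sum to zero. This weaker property suffices for the convexity of an SVM with offset. The next lemma is a real form of Calabi's principle [5].

**Lemma 6.** *Let $I$ be an open interval, and let $\Psi$ be symmetric and real-analytic near the diagonal of $I^2$. Suppose $\Psi$ is conditionally positive on some open subinterval $J$. Then some real-analytic function on all of $I^2$ agrees with $\Psi$ near the diagonal.*

*Proof.* Shrinking $J$, we may assume that $\Psi$ is analytic on $J^2$. Conditional positiveness gives a map $f$ from $J$ to a Hilbert space such that
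$$2\Psi(a,b)=\Psi(a,a)+\Psi(b,b)-\|f(a)-f(b)\|^2.\tag{9}$$
Since $\Psi$ is smooth, the successive difference quotients of $f$ are Cauchy. So $f$ is smooth, and
$$\|f^{(n)}(c)\|^2=\partial_a^n\partial_b^n\Psi(c,c)\qquad(n\ge1).$$
On each compact part of $I$, Cauchy's estimates bound the right side by $(Cn!\rho^{-n})^2$ for some $C,\rho>0$. Hence $f$ is analytic, and its Taylor series have radius at least $\rho$ there.

Let $J^*$ be the largest open subinterval of $I$ to which $f$ extends analytically. By the identity theorem, (9) holds near the diagonal of $J^*\times J^*$, so the same bounds on the radius hold in $J^*$. Thus $J^*$ has no endpoint in $I$, which means $J^*=I$. Formula (9) now defines the required function. □

**Proposition 2.** *The limit $\Psi$ of Lemma 5 is not conditionally positive on any open interval.*

*Proof.* We first continue $\Psi$ along the whole positive diagonal. For $z>0$, put
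$$w=ze^{-z},\qquad a=b=ze^w,\qquad U=V=z+w .$$
Then $ae^{-V}=w$ and $ae^{-w}=z$, so (8) holds.

We have $e^z-z-z^2\ge1-z^2/2+z^3/6\ge1/3$, so $w+zw<1$. It follows that $d\log a/dz=(1+w-zw)/z>0$, and $z\mapsto a$ is a bijection of $(0,\infty)$. It also follows that the Jacobian determinant of (8) with respect to $(U,V)$, which equals $(1-zw)^2-w^2$ on this curve, never vanishes.

By the implicit function theorem, $(U,V)$ continues analytically to a simply connected neighbourhood of the diagonal of $(0,\infty)^2$. The form $(2-U/a)\,da+(2-V/b)\,db$ remains closed by the identity theorem, so $\Psi$ continues as well.

Suppose that $\Psi$ is conditionally positive on an interval. By Lemma 6 it extends analytically to $(0,\infty)^2$. So do $U$ and $V$, and by the identity theorem they satisfy (8) everywhere. In particular $U>0$ and $0<V\le2b$.

Fix $a=10$. At $b=10$ we have $10e^{-V}=w<1$, so $V>\log2$. As $b\to0$ we have $V\to0$. Hence $V=\log2$ for some $b\in(0,10)$. At that point $ae^{-V}=5$ and $U\ge5$, so (8) gives
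$$\log2=V\le2be^{-5}<20e^{-5}<0.14 ,$$
a contradiction. □

**Theorem 2.** *For every open interval $J\subset(0,1/2)$, there are an integer $\ell$, intensities $a_1,\dots,a_\ell\in J$, a unit vector $c$ with $\sum c_i=0$, and $\gamma>0$ with the following property. Let $h$ be any profile with $\|h-h_*\|_{L^1}\le\gamma$. For all sufficiently large $d$, with probability tending to one as $N\to\infty$, the Gram matrices of independent images $X_{a_1},\dots,X_{a_\ell}$ satisfy*
$$c^\top G_O\,c\le-N,\qquad\text{while }G_W\text{ is positive definite.}$$

*Proof.* By Proposition 2, there are points of $J$ and a zero-sum unit vector on which the quadratic form of $\Psi/2$ equals some $-\eta<0$. Repeat each point $n\ge3/\eta$ times, dividing its coefficient by $\sqrt n$. This defines $\ell$, the $a_i$ and $c$, and the form is now at most $-3$.

Replacing $h_*$ by $h$ changes $K_O$ by at most $\sum_{x,y}|h-h_*|(v(x,y))$, whose mean is at most $N\gamma$. Take $\gamma=1/(2\ell)$. By Lemmas 1 and 5, for large $d$ each off-diagonal entry of $G_O/N$ is within $1/\ell+o_P(1)$ of $\Psi(a_i,a_j)/2$. Each diagonal entry exceeds $\Psi(a_i,a_i)/2$ by at most $1/2+o_P(1)$. Hence
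$$c^\top G_O\,c/N\le-3+1+\tfrac12+o_P(1).$$

For these densities $\Delta_h$ does not depend on $d$. So (6) holds with $\bar h=h$ for large $d$, and Theorem 1 applies to $G_W$. □

The admissible profiles include smooth, strictly decreasing ones, so the failure is not caused by ties or jumps. Nor does it follow merely from the local kernel being non-Mercer. The one-step local kernel is not Mercer either, yet it behaves well.

**Proposition 3.** *For $h=1_{[0,1)}$, the limit of $EK_O/N$, in the sense of Lemma 5, is a Mercer kernel on $(0,1)$.*

*Proof.* For $0\le t\le1$, let $(x,y)$ be the unique nonnegative solution of $x=ae^{-ty}$, $y=be^{-tx}$. Put $\mu_t=a+b-x-y-txy$. This function vanishes at $a=0$ and at $t=0$, and differentiation gives $\partial_a\mu_t=1-x/a$ and $\partial_t\mu_t=xy$. The proof of Lemma 5 now gives $P(Z_X=0)=x/a$ at $t=1$. So the limit is $\mu_1$, the bipartite Karp–Sipser formula [3, 11].

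The function $P_t=xy=ab\,e^{-t(x+y)}$ satisfies an analogue of (4):
$$P_t=(ae^{-ta})(be^{-tb})\exp\Big(t\int_0^tP_\tau\,d\tau+t^2P_t\Big).$$
The iterates from zero increase to a Mercer solution $\tilde P\le P$. The difference $H=P-\tilde P$ obeys $H_t\le ab\,(\int_0^tH_\tau\,d\tau+H_t)$. Since $ab<1$, Gronwall's lemma gives $H=0$. So $\mu_1=\int_0^1P_t\,dt$ is Mercer. □

## 4 Results for the RBF Kernel

Consider probability densities $p_1,\dots,p_\ell$ bounded by 1. Any finite family of bounded probability densities takes this form after a dilation. By (5),
$$\Delta_h(p_i)\ge\int\frac{\nu_h(dt)}{1+t}\ge\frac{1-h(1)}2 .$$
Apply Theorem 1 with the RBF profile (1), and suppose that
$$\ell\le\tfrac1{14}\big(1-e^{-1/2s^2}\big)\,e^{d/60}.$$
Then, with probability tending to one, the winner-take-all Gram matrix is positive definite for all bandwidths $\sigma\le s(N\omega_d)^{-1/d}$ at once. The guarantee therefore survives cross-validation over this range. If the densities are themselves drawn at random, so that the images are i.i.d. as in [4], the same conclusion follows by conditioning.

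Diagonal dominance does not reach this range. For the uniform density on the unit cube and $s=1$, we have $\kappa_{g_1}(p,p)=\int_0^\infty g_1(t)(1+t)^{-2}dt$, which tends to $e^{-1/2}>1/2$ as $d\to\infty$. In large dimension, three such images already violate diagonal dominance.

Table 1 summarizes what is proved about the limit kernels.

| Matching | Profile | Limit kernel |
|---|---|---|
| Winner-take-all | any, including RBF | Mercer, for all densities |
| Optimal | one step | Mercer, for intensities in $(0,1)$ |
| Optimal | two steps, $h_*$ | not conditionally positive on any subinterval of $(0,1/2)$ |

*Table 1: Positiveness of matching kernels for large sets in high dimension.*

## 5 Conclusion

For large sets of high-dimensional features, the winner-take-all rule approximates a Mercer kernel whatever the decreasing local kernel, whereas the optimal matching need not. The limit joins the product kernel [9] to histogram intersection, and its positiveness comes from the identity (4).

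Our results are asymptotic. The number of features tends to infinity first, and the constants 7 and 60 are not optimized, so Theorem 1 does not certify experiments of the size reported in [4]. We also leave open whether the winner-take-all limit is exactly Mercer in a fixed dimension, and whether the two matchings can be separated with the RBF kernel itself.
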